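\documentclass[final]{siamart190516}
\usepackage{mathtools,amssymb}
\newcommand{\Pch}{\widehat{P}}
\newcommand{\At}{\tilde{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\J}{\mathcal{J}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}

\title{Worst-Case Tolerances for Adaptive Sparse Approximate Inverse Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse approximate inverse (SPAI) algorithm of Grote and Huckle adds nonzeros to a preconditioner $P$ until each row of $I-PA$ has 2-norm at most $\eps$. The convergence condition of Carson and Khan for mixed precision iterative refinement with this preconditioner rests on the heuristic estimate $\kappa_\infty(PA)\lesssim(1+2n\eps)^2$.

We determine, up to a constant factor in the exponent, how small $\eps$ must be to control $\kappa_\infty(PA)$ in the worst case. Consider matrices of order at most $n$, with at most $q$ nonzeros per row and column, and with condition number at most $\kappa$ in the norm $\max(\|\cdot\|_2,\|\cdot\|_\infty)$. If $q$, $\kappa$, and $\log n/\log q$ exceed a constant, the threshold is $\exp(-\Theta(\min\{\log n,\ \kappa\log\kappa\log q\}))$. We also construct, for fixed $q$ and arbitrarily small fixed tolerances, matrices with $\kappa_2(A)\le 7/3$ for which $\kappa_\infty(PA)$ grows exponentially with $n$. The results concern Grote and Huckle's selection rule with a bounded number of indices added per round. They hold in exact arithmetic, and for all rounding errors once the unit roundoff is below a level independent of $n$. The examples are nonsymmetric and involve very large constants.
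\end{abstract}

\section{Introduction}
Let $Ax=b$ be a sparse nonsingular linear system of order $n$. In GMRES-based iterative refinement, a preconditioner is computed in a precision $u_f$, and the correction equations are solved by preconditioned GMRES in a working precision $u$. Carson and Khan \cite{ck} proposed using the sparse approximate inverse (SPAI) of Grote and Huckle \cite{gh} for this purpose, and called the resulting scheme SPAI-GMRES-IR. The user supplies a tolerance $\eps$, and the computed left preconditioner $\Pch$ is such that each row of $I-\Pch A$ has 2-norm at most $2\eps$.

The analysis in \cite{ck} requires $u\kappa_\infty(A)\kappa_\infty(\At)$ to be small, where $\At=\Pch A$. To express this in terms of $\eps$, it uses
\begin{equation}\label{eq:est}
\kappa_\infty(\At)\lesssim(1+2n\eps)^2
\end{equation}
and arrives at the constraints
\begin{equation}\label{eq:ck}
u_f\operatorname{cond}_2(A^T)\lesssim\eps\lesssim u^{-1/2}\kappa_\infty(A)^{-1/2}.
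\end{equation}
Carson and Khan point out that \eqref{eq:est} is a rough estimate rather than a bound, and they support it with experiments. The known rigorous a priori guarantee for general matrices requires $\eps$ to be of order $n^{-1/2}$ \cite{gh}. It is natural to expect that a much milder tolerance suffices when $A$ is sparse and well conditioned.

We show how far this expectation is justified. Suppose that $A$ has at most $q$ nonzeros per row and column, and condition number at most $\kappa$ in the norm $\max(\|\cdot\|_2,\|\cdot\|_\infty)$. Suppose also that SPAI adds a bounded number of indices per round by Grote and Huckle's rule, in exact or sufficiently accurate arithmetic. We prove that $\kappa_\infty(\At)\le3$ whenever
\[
\log(1/\eps)\ \ge\ C\min\{\log n,\ \kappa\log\kappa\log q\},
\]
and that this condition is optimal up to the constant $C$, provided that $q$, $\kappa$, and $\log n/\log q$ are large enough (Theorem \ref{thm:sharp}). With a smaller constant, $\kappa_\infty(\At)$ can exceed $e^{\sqrt n}$. Thus a safe tolerance independent of the dimension exists, but it is exponentially small in the condition number.

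Two further families of examples complete the picture. In the first (Theorem \ref{thm:well}), $q$ is fixed and $\kappa_2(A)\le7/3$, and unpreconditioned GMRES converges at the rate $(2/5)^j$. Yet for arbitrarily small fixed $\eps$, the number $\kappa_\infty(\At)$ is exponential in $n$, and on some right-hand side preconditioned GMRES needs $\Omega(n)$ iterations in exact arithmetic. Hence no polynomial in $n$ can replace \eqref{eq:est}, even on this class. The second family (Theorem \ref{thm:dim}) shows that the tolerance $n^{-1/2}$ is optimal up to a constant factor already when $\kappa=O(\log n)$ and $q$ is polylogarithmic in $n$.

Section \ref{sec:back} describes the algorithm and discusses earlier work. In Section \ref{sec:an} we prove the upper bound and develop a general mechanism for failure. Section \ref{sec:ex} contains the examples, and Section \ref{sec:con} lists some open problems.

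\section{Background and related work}\label{sec:back}
\subsection{Notation}
We write $\kappa_p(A)=\|A\|_p\|A^{-1}\|_p$, with the value $\infty$ for singular $A$, and $\operatorname{cond}_2(A)=\||A^{-1}||A|\|_2$. We also use
\[
\|A\|_*=\max(\|A\|_2,\|A\|_\infty),\qquad \kappa_*(A)=\|A\|_*\|A^{-1}\|_* .
\]
This norm is submultiplicative for both matrix and Kronecker products. The number $\kappa_*$ bounds $\kappa_2$ and $\kappa_\infty$, and equals $\kappa_\infty$ for symmetric matrices. For vectors we use $\|v\|_p=(\sum|v_i|^p)^{1/p}$ also when $0<p<1$, and $\nnz(v)$ is the number of nonzeros of $v$.

A matrix is \emph{$q$-sparse} if each row and each column has at most $q$ nonzeros. We write $\dist(i,j)$ for distance in the undirected graph of $|A|+|A^T|$. A block matrix has \emph{bandwidth} $w$ if its $(i,j)$ block vanishes for $|i-j|>w$. The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend at most on the parameter $\beta$ introduced next.

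\subsection{The SPAI algorithm}\label{sec:alg}
Let $a_j=A^Te_j$, let $0<\eps\le1$, and let $\beta\ge1$ be an integer. As in the experiments of \cite{ck}, we start from the diagonal pattern and put no limit on the fill. Row $k$ of the preconditioner is computed in \emph{rounds} $t=0,1,\dots$, starting from $\J_0=\{k\}$.
\begin{enumerate}
\item Minimize $\|e_k-A^Tm\|_2$ over the vectors $m$ supported in $\J_t$. Call the minimizer $m_t$ and its residual $r_t$. If $\|r_t\|_2\le\eps$, return $m_t^T$.
\item The \emph{candidates} are the indices $j\notin\J_t$ for which the support of $a_j$ contains $k$ or meets the support of some $a_i$, $i\in\J_t$. For each candidate compute
\[
\rho_j=\big(\|r_t\|_2^2-g_t(j)\big)^{1/2},\qquad g_t(j)=(a_j^Tr_t)^2/\|a_j\|_2^2 .
\]
\item Form $\J_{t+1}$ by adding a candidate with the smallest $\rho_j$, and up to $\beta-1$ others whose $\rho_j$ is at most the mean over all candidates.
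\end{enumerate}

To treat ties and rounding errors together, we isolate the properties that we need. Put $g_t^*=\max_jg_t(j)$. Throughout, $m_t$, $r_t$, and $g_t$ denote the exact quantities determined by $\J_t$.

\begin{definition}\label{def:adm}
Let $A$ be $q$-sparse. Sets $\{k\}=\J_0\subset\dots\subset\J_T$ and a vector $\widehat m$ form an \emph{admissible run} for row $k$ if the following hold.
\begin{itemize}
\item[(A1)] $\|r_t\|_2\ge\eps/2$ for $t<T$.
\item[(A2)] For $t<T$, the set $\J_{t+1}\setminus\J_t$ has at most $\beta$ elements. One of them satisfies $g_t(j)\ge g_t^*/2$, and all of them satisfy $g_t(j)\ge g_t^*/(4q^2|\J_t|)$.
\item[(A3)] $\widehat m$ is supported in $\J_T$, and $\|e_k-A^T\widehat m\|_2\le2\eps$.
\end{itemize}
A preconditioner $\Pch$ is \emph{admissible} if each of its rows comes from an admissible run.
\end{definition}

Lemma \ref{lem:fp} will show that the algorithm produces admissible runs, both in exact arithmetic and for sufficiently small $u_f$.

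The score $\rho_j$ above is that of Grote and Huckle. The pseudocode displayed in \cite{ck} restricts $a_j$ in the denominator of $g_t(j)$ to the rows of the current least squares problem. We do not claim that this variant satisfies (A2). The derivation of \eqref{eq:est} and \eqref{eq:ck} does not depend on the selection rule.

\subsection{Iterative refinement and unstable preconditioners}
With a preconditioner $P$, SPAI-GMRES-IR sets $x_0=Pb$. Each refinement step applies GMRES, with zero initial guess, to $PAd_i=P(b-Ax_i)$ and sets $x_{i+1}=x_i+d_i$. If these operations are exact, induction shows that the approximation after a total of $j-1$ GMRES iterations lies in
\[
\mathcal K_j=\operatorname{span}\{Pb,\ (PA)Pb,\ \dots,\ (PA)^{j-1}Pb\},
\]
however the iterations are divided among the steps. Our examples fail in the following sense.

\begin{definition}
A matrix $P$ is \emph{$\mu$-unstable} for $A$ if $\kappa_\infty(PA)\ge10^5e^{\mu}$ and there is a right-hand side $b=Ax\ne0$ such that
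\[
\|x-v\|_\infty\ge\tfrac45\|x\|_\infty\qquad\text{for all }v\in\mathcal K_j,\ j\le\mu .
\]
\end{definition}

The right-hand side is allowed to depend on $P$.

\subsection{Related work}
Grote and Huckle \cite{gh} prove that the SPAI preconditioner is nonsingular if $\sqrt n\,\eps<1$. They also show that $n$ may be replaced by the largest number of nonzeros in a residual, a quantity that is known only after the run. Chow and Saad \cite{cs} discuss the difficulty of guaranteeing nonsingularity. Gonz\'alez \cite{gon} relates the quality of a Frobenius norm minimizer to the smallest singular value of the preconditioned matrix. Wang, Lawlor, and Kale \cite{wlk} prove nonsingularity for strictly diagonally dominant M-matrices when the computed preconditioner is nonnegative. Jia and Zhang \cite{jz} observe that careless dropping of entries can give numerically singular preconditioners, while singularity is otherwise rare in practice. The constraints \eqref{eq:ck} are taken up again in \cite{kc}; see also the survey \cite{car}. We know of no earlier a priori tolerance for general sparse matrices that is independent of $n$, and of no corresponding lower bound.

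If $q$ may grow like $\eps^{-2}$, bad examples are easy to find. Take $\eps=0.3$, $0<\theta\le1/30$, and the $24\times24$ Householder matrix $A=I-vv^T$ with $v_1^2=1-\theta$ and $v_k^2=(1+\theta)/23$ for $k>1$. In exact arithmetic, each row $k>1$ stops at the diagonal pattern, since $1-a_{kk}^2<0.09$. As $A$ is orthogonal, $P_{11}=a_{11}=\theta$. Hence $Pe_1=\theta e_1$ and $\kappa_2(PA)\ge0.9/\theta$. A moderately smaller tolerance repairs this example. Our question is how small the tolerance must be to repair all examples with given sparsity and conditioning.

Several of our tools are known. The progress estimate in Lemma \ref{lem:count} follows the analysis of greedy sparse approximation in \cite{nat,zhang,cdd}. The decay arguments use polynomial approximation as in Demko, Moss, and Smith \cite{dms}, and exponential weights as in Combes and Thomas \cite{ct}. The instability in Proposition \ref{prop:lift} is modeled on that of Toeplitz matrices whose symbol has nonzero winding number \cite{rt}. Our examples use de Bruijn graphs, and nonbacktracking walks \cite{lp} on the Ramanujan graphs of \cite{lps}.

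\section{Analysis of the SPAI construction}\label{sec:an}
The stopping test controls the rows of $I-\Pch A$ in the 2-norm, whereas $\|I-\Pch A\|_\infty$ depends on their 1-norms. We will show that if a sufficiently compressible vector $h$ passes the test with some margin, then the computed row is close to $h$ in the 1-norm. For the upper bound, $h$ will be a row of $A^{-1}$. For the lower bounds, it will be a row of a singular matrix.

\subsection{The computed rows}
Fix a row $k$, numbers $K\ge1$, $\Lambda>0$, and $p\in[1/2,1)$, and a vector $h$ with
\begin{equation}\label{eq:h}
\|h\|_p\le\Lambda,\qquad\|e_k-A^Th\|_2\le\eps/8 .
\end{equation}
Put
\[
\xi=\frac1p-\frac12,\qquad\omega=\Big(\frac{8K\Lambda}{\eps}\Big)^{1/\xi},\qquad s_0=144\beta K^4\omega .
\]
Throughout this subsection we assume that $A$ is $q$-sparse and that, for some $s\ge s_0$,
\begin{equation}\label{eq:rip}
\|A\|_*\le K,\qquad\|A^Tv\|_2\ge\|v\|_2/K\quad\text{whenever }\nnz(v)\le2s .
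\end{equation}
Note that $K\Lambda\ge\|A^Th\|_2\ge7/8$. Let $h_\sigma$ retain the $\sigma$ entries of $h$ of largest magnitude. The discarded entries are at most $\Lambda\sigma^{-1/p}$ in magnitude, which gives Stechkin's inequalities
\begin{equation}\label{eq:st}
\|h-h_\sigma\|_2\le\Lambda\sigma^{-\xi},\qquad\|h-h_\sigma\|_1\le\Lambda\sigma^{1/2-\xi}.
\end{equation}

\begin{lemma}\label{lem:rigid}
If $\nnz(m)\le s$ and $\|e_k-A^Tm\|_2\le2\eps$, then $\|A^T(m-h)\|_1\le4K^2\eps\sqrt s$.
\end{lemma}
\begin{proof}
Take $\sigma=\lceil\omega\rceil\le s$. By \eqref{eq:st}, $\|A^T(h-h_\sigma)\|_2\le\eps/8$, so $\|A^T(m-h_\sigma)\|_2\le9\eps/4$. By \eqref{eq:rip} and the Cauchy--Schwarz inequality, $\|m-h_\sigma\|_1\le\frac94K\eps\sqrt{2s}$. Also $\|h-h_\sigma\|_1\le\eps\sqrt\omega/(8K)$. Add these bounds and multiply by $\|A^T\|_1\le K$.
\end{proof}

\begin{lemma}\label{lem:count}
If $\J_0\subset\dots\subset\J_T$ satisfy {\rm(A1)} and {\rm(A2)}, then $|\J_T|\le s_0$. Moreover, every $j\in\J_T$ satisfies
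\[
\dist(j,k)\le2D+1,\qquad D=\lceil K^4\ln(2qs_0/\eps)\rceil .
\]
\end{lemma}
\begin{proof}
Consider any round with $|\J_t|\le s_0$ and $\rho=\|r_t\|_2\ge\eps/2$. Let $\sigma=\lceil(4K\Lambda/\rho)^{1/\xi}\rceil$. Since $\rho\le1$, we have $\sigma\le2(4K\Lambda/\rho)^{1/\xi}\le2\omega$. By \eqref{eq:h} and \eqref{eq:st}, $\|e_k-A^Th_\sigma\|_2\le\rho/2$. Hence $\|h_\sigma-m_t\|_2\le3K\rho/2$ by \eqref{eq:rip}. Now $r_t^Te_k=\rho^2$, $a_j^Tr_t=0$ for $j\in\J_t$, and $m_t$ vanishes outside $\J_t$. Therefore
\[
\frac{\rho^2}2\le r_t^TA^Th_\sigma=\sum_{j\notin\J_t}(h_\sigma)_j\,a_j^Tr_t
\le K\sqrt{\sigma g_t^*}\,\|h_\sigma-m_t\|_2\le\frac32K^2\rho\sqrt{\sigma g_t^*},
\]
and so
\begin{equation}\label{eq:gain}
g_t^*\ge\frac{\rho^2}{9K^4\sigma}\ge\frac{2\eps^2}{s_0}.
\end{equation}
If $t<T$, then (A2) gives $\|r_{t+1}\|_2^2\le\rho^2\big(1-1/(18K^4\sigma)\big)$.

Group the rounds $t<T$ with $|\J_t|\le s_0$ according to the integer $i\ge0$ for which $2^{i-1}\eps\le\|r_t\|_2<2^i\eps$. In group $i$ we have $\sigma\le\sigma_i=2^{1-i/\xi}\omega$, and $\|r_t\|_2^2$ varies by a factor less than 4. A nonempty group thus has at most $1+18K^4\sigma_i\ln4\le26K^4\sigma_i$ members. Since $\xi\le3/2$, all groups together have at most $141K^4\omega$ members. But every $t\le141K^4\omega$ has $|\J_t|\le1+\beta t\le s_0$, and there are more than $141K^4\omega$ such integers $t\ge0$. It follows that $T\le141K^4\omega$ and $|\J_T|\le s_0$.

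For the second claim, let $j$ be added in round $t$. By (A2) and \eqref{eq:gain}, $g_t(j)\ge\eps^2/(2q^2s_0^2)$. The matrix $A_t$ with columns $a_i$, $i\in\J_t$, has singular values in $[1/K,K]$. The vector
\[
\tilde r=(I-K^{-2}A_tA_t^T)^De_k=r_t+(I-K^{-2}A_tA_t^T)^DA_tm_t
\]
is supported within distance $2D$ of $k$. Since $\|A_tm_t\|_2\le1$, it satisfies $\|\tilde r-r_t\|_2\le(1-K^{-4})^D\le\eps/(2qs_0)$. If $\dist(j,k)>2D+1$, then $a_j^T\tilde r=0$ and $g_t(j)\le\eps^2/(4q^2s_0^2)$, a contradiction.
\end{proof}

We next account for rounding errors. As in \cite{ck}, we assume that the least squares problems are solved by Householder QR and that no overflow or underflow occurs. A negative computed radicand in $\rho_j$ is replaced by zero.

\begin{lemma}\label{lem:fp}
Let $\Gamma=2qKs_0/\eps$. There is an absolute constant $C_f$ such that, if $0\le u_f\le\Gamma^{-C_f}$, the algorithm of Section \ref{sec:alg} executed in precision $u_f$ terminates with an admissible run.
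\end{lemma}
\begin{proof}
Suppose that the rounds before $t$ satisfy (A1) and (A2). Then $|\J_t|\le s_0$ by Lemma \ref{lem:count}. The current least squares problem has at most $qs_0+1$ rows and singular values in $[1/K,K]$, and there are at most $2q^2|\J_t|$ candidates.

The computed solution of an $i\times j$ least squares problem is exact for data with columnwise relative perturbations $O(iju_f)$ \cite[Theorem 20.3]{hig}. All dimensions and condition numbers here are bounded by fixed powers of $\Gamma$. Thus the computed solution, residual, and radicands have absolute errors at most $\Gamma^{O(1)}u_f$. After taking square roots, the errors are at most $\zeta=\Gamma^{O(1)}u_f^{1/2}$. This covers the residual norm, each $\rho_j$, and their mean. Choose $C_f$ so that $\zeta\le\Gamma^{-3}$.

If the algorithm stops, (A3) holds. Otherwise $\|r_t\|_2\ge\eps/2$, so (A1) and \eqref{eq:gain} hold, and $4\zeta\le g_t^*/(4q^2|\J_t|)$. Every index with $g_t(j)>0$ is a candidate, and all $\rho_j\le1$. Hence the first index selected has $g_t(j)\ge g_t^*-4\zeta$. Any other selected index satisfies $\rho_j\le\operatorname{mean}(\rho)+2\zeta$, and so $\rho_j^2\le\operatorname{mean}(\rho^2)+4\zeta$. This gives
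\[
g_t(j)\ge\operatorname{mean}(g_t)-4\zeta\ge g_t^*/(2q^2|\J_t|)-4\zeta ,
\]
which proves (A2). Termination follows from Lemma \ref{lem:count}.
\end{proof}

\subsection{A tolerance independent of the dimension}

\begin{theorem}\label{thm:upper}
Let $A$ be $q$-sparse of order $n$ with $\kappa_*(A)\le\kappa$. Every admissible $\Pch$ satisfies
\[
\|I-\Pch A\|_\infty\le\min\Big\{2\sqrt n\,\eps,\ \ 1600\sqrt\beta\,\kappa^3\,\eps^{1/(3\kappa\ln4q)}\Big\}.
\]
The computed preconditioner is admissible if $u_f\le(\eps/(2q\kappa))^C$.
\end{theorem}
\begin{proof}
The first bound is that of \cite{gh}, and follows from (A3) and the Cauchy--Schwarz inequality.

Admissibility is unchanged when $A$ is multiplied and $\Pch$ is divided by the same scalar. We may thus assume that $\|A\|_*=\|A^{-1}\|_*\le K=\sqrt\kappa$, so that \eqref{eq:rip} holds for every $s$. Take $h=A^{-T}e_k$. To bound $\|h\|_p$, we may restrict $A$ to the connected component of $k$.

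Let $\theta=1+1/(2\kappa)$ and $W=\operatorname{diag}(\theta^{\dist(i,k)})$. Entrywise, $|WA^TW^{-1}-A^T|\le(\theta-1)|A^T|$, so this difference has 1-norm at most $1/(2K)$. Hence
\[
\|Wh\|_1=\|(WA^TW^{-1})^{-1}e_k\|_1\le2K .
\]
Put $\eta=\ln\theta/\ln4q$ and $1/p=1+\eta$. Then $1/(3\kappa\ln4q)\le\eta\le1/2$. At most $(2q)^j$ indices lie at distance $j$ from $k$, so H\"older's inequality gives
\[
\|h\|_p\le\|Wh\|_1\Big(\sum_i(4q)^{-\dist(i,k)}\Big)^{\eta}\le4K=\Lambda .
\]
Thus $\sqrt\omega=(32\kappa/\eps)^{1/(1+2\eta)}$. Lemmas \ref{lem:count} and \ref{lem:rigid}, with $s=s_0$, show that row $k$ of $I-\Pch A$ has 1-norm at most
\[
48\sqrt\beta\,\kappa^2\eps\sqrt\omega\le1536\sqrt\beta\,\kappa^3\eps^{2\eta/(1+2\eta)}\le1536\sqrt\beta\,\kappa^3\eps^{\eta}.
\]
The last assertion follows from Lemma \ref{lem:fp}, since $\omega\le(32\kappa/\eps)^2$.
\end{proof}

When the bound is at most $1/2$, we obtain $\kappa_\infty(\At)\le3$ and $\kappa_\infty(\Pch)\le3\kappa_\infty(A)$. These inequalities can replace both \eqref{eq:est} and the assumption $\kappa_\infty(\Pch)\approx\kappa_\infty(A)$ made in \cite{ck}.

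\subsection{Matrices on which SPAI truncates a power series}\label{sec:lift}
Our examples are matrix polynomials in a stochastic matrix $G$. The rows of $G^j$ become small in the 2-norm, so SPAI in effect cuts off the power series of the inverse at some degree $d$. On constant vectors, however, $G^j$ acts as the identity, and there the truncated series can be singular.

Let $Q\ge16$ and $d\ge2$ be integers, and let $F=\one\one^T/N$. An $N\times N$ doubly stochastic matrix $G$ is a \emph{$(Q,d)$-mixer} if it is $Q$-sparse and
\begin{equation}\label{eq:mix}
\max_{i,j}\,(G^d)_{ij}\le Q^{-d},\qquad\|G^{11d}-F\|_*\le10^{-8}.
\end{equation}
It follows that $N\ge Q^d$, $\|G\|_*=1$, and $GF=FG=F$.

Next let $B_1$ and $B_2$ be 2-sparse matrices, partitioned into $\nu\times\nu$ square blocks, with bandwidth 1. Define $H_j$, $R_1$, $R_2$, and $Y$ by
\[
(I+zB_1+z^2B_2)^{-1}=\sum_{j\ge0}H_jz^j,\quad R_1=H_d,\quad R_2=-H_{d-1}B_2,\quad Y=I-R_1-R_2 .
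\]
Then $H_j$ has bandwidth $j$, and
\begin{equation}\label{eq:taylor}
\Big(\sum_{j<d}H_jz^j\Big)(I+zB_1+z^2B_2)=I-z^dR_1-z^{d+1}R_2 .
\end{equation}
We call $(B_1,B_2)$ a \emph{template of degree $d$} if the following hold.
\begin{itemize}
\item[(T1)] $\||R_1|+|R_2|\|_\infty\le3$, and $\sum_l|(H_j)_{il}|^{1/2}\le4\cdot2^{d-j}$ for all $i$ and all $j<d$.
\item[(T2)] $Y\bar y=0$ for some $\bar y$ supported in the first block with $\|\bar y\|_\infty=1$.
\item[(T3)] $\|Y\bar Z-I+\bar\Pi\|_\infty\le3/4$ for some $\bar Z$ and $\bar\Pi$ of bandwidth 2 and $\infty$-norm at most 4, where $\bar\Pi$ vanishes outside its last block row.
\end{itemize}
The last two conditions say that $Y$ behaves like a shift: it has a null vector at one end and can be inverted on the right except at the other end. A template and a mixer define the $3Q^2$-sparse matrix
\begin{equation}\label{eq:A}
A=I+B_1\otimes G+B_2\otimes G^2,
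\end{equation}
which inherits the partition into $\nu\times\nu$ blocks and has bandwidth 1.

\begin{proposition}\label{prop:lift}
There is an absolute constant $C_0$ with the following property. Let $A$ be given by \eqref{eq:A}. Suppose that $K\ge1$, that $\|A\|_*\le K$, and that $\|A^Tv\|_2\ge\|v\|_2/K$ whenever $\nnz(v)\le N/500$. Suppose also that
\[
Q\ge C_0\beta^2K^{13},\qquad24Q^{-d/2}\le\eps\le34Q^{-d/2}.
\]
\begin{itemize}
\item[(a)] Let $P$ have bandwidth $w\ge d$ and at most $s=10^{-16}K^{-4}\eps^{-2}$ nonzeros per row, and let each row of $I-PA$ have 2-norm at most $2\eps$. Then $P$ is $\nu/(54w)$-unstable for $A$.
\item[(b)] Every admissible $\Pch$ is $c\nu/(K^4d\ln Q)$-unstable for $A$. The computed preconditioner is admissible if $u_f\le\eps^C$.
\end{itemize}
\end{proposition}
\begin{proof}
\emph{The truncated series.} Put
\[
P_0=\sum_{j<d}H_j\otimes G^j,\qquad R=R_1\otimes G^d+R_2\otimes G^{d+1}.
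\]
By \eqref{eq:taylor}, $P_0A=I-R$. The rows of $G^d$ and $G^{d+1}$ have 2-norm at most $Q^{-d/2}$. By (T1), the rows of $R$ therefore have 2-norm at most $3Q^{-d/2}\le\eps/8$.

A row of $G^j$ has at most $Q^j$ nonzeros, so the square roots of its entries sum to at most $Q^{j/2}$. Each row $h^T$ of $P_0$ thus satisfies
\[
\|h\|_{1/2}^{1/2}\le\sum_{j<d}4\cdot2^{d-j}Q^{j/2}\le16Q^{(d-1)/2}.
\]
Hence \eqref{eq:h} holds with $p=1/2$ and $\Lambda=256Q^{d-1}$. Since $Q^{d-1}\eps^2\le34^2/Q$,
\[
s_0/s=144\cdot10^{16}\beta K^8\,(2048KQ^{d-1}\eps^2)^{2/3}\le1
\]
when $C_0$ is large. We also have $2s\le N/500$, so \eqref{eq:rip} holds. For $P$ as in (a), Lemma \ref{lem:rigid} now gives
\begin{equation}\label{eq:E}
PA=I-R+E,\qquad\|E\|_\infty\le10^{-7}.
\end{equation}

\emph{An approximate right inverse.} Let $\Pi=\bar\Pi\otimes F$ and
\[
Z=\bar Z\otimes F+\sum_{i=0}^{10}R^i\big(I\otimes(I-F)\big).
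\]
Since $\|R\|_\infty\le3$, we have $\|Z\|_\infty\le4+3^{11}\le2\cdot10^5$. The matrix $R$ is the product of the commuting factors $R_1\otimes I+R_2\otimes G$ and $I\otimes G^d$. Therefore
\[
(I-R)Z-I+\Pi=(Y\bar Z-I+\bar\Pi)\otimes F-(R_1\otimes I+R_2\otimes G)^{11}\big(I\otimes(G^{11d}-F)\big).
\]
By (T3), \eqref{eq:mix}, and \eqref{eq:E}, the matrix $\Delta=PAZ-I+\Pi$ satisfies
\[
\|\Delta\|_\infty\le3/4+3^{11}\cdot10^{-8}+0.02\le4/5 .
\]
As $R$ has bandwidth $d$, the bandwidth of $\Delta$ is at most $w+1+10d\le12w$.

\emph{An approximate null vector.} Put $y_0=\bar y\otimes\one$. By (T2), $(I-R)y_0=0$. So $PAy_0=Ey_0$ has $\infty$-norm at most $10^{-7}$, and it is supported in the first $w+2$ blocks. Define
\[
v=(I+\Delta)^{-1}PAy_0=\sum_{i\ge0}(-\Delta)^iPAy_0,\qquad y=y_0-Zv .
\]
Then $\|y-y_0\|_\infty\le1/10$, and
\[
PAy=PAy_0-(I+\Delta-\Pi)v=\Pi v .
\]
This vector is supported in the last block and depends only on the last three blocks of $v$. The $i$th term of the series can reach those blocks only if $w+2+12wi\ge\nu-2$, which forces $i\ge\nu/(12w)-1$. Hence
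\[
\|PAy\|_\infty\le4\cdot5\cdot10^{-7}\,(4/5)^{\nu/(12w)-1}\le2.5\cdot10^{-6}\,e^{-\nu/(54w)}.
\]
Since $\|y\|_\infty\ge9/10$ and $\|PA\|_\infty\ge1-2\eps\ge1/2$, we obtain $\kappa_\infty(PA)\ge10^5e^{\nu/(54w)}$.

\emph{The Krylov spaces.} Take $b=Ay$. Then $Pb$ is supported in the last block, and $PA$ has bandwidth $w+1$. For $1\le j\le\nu/(54w)$, the vectors in $\mathcal K_j$ are supported in the last $1+(j-1)(w+1)<\nu$ blocks. They vanish on the first block, where $y$ has an entry of magnitude at least $9/10$. Since $\|y\|_\infty\le11/10$, their relative error exceeds $4/5$. This proves (a).

\emph{Admissible runs.} By Lemma \ref{lem:count}, an admissible $\Pch$ has at most $s_0\le s$ nonzeros per row and bandwidth $2D+1$. We have $q\le3Q^2$, $s_0\le Q^d$, and $1/\eps\le Q^d$, so (a) applies with some $w\le CK^4d\ln Q$. Finally, $\Gamma\le\eps^{-C}$, so Lemma \ref{lem:fp} gives the last assertion.
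\end{proof}

Here and in the examples, (A2) is understood with $q$ equal to the actual sparsity of $A$, or with any bound $q\le Q^C$. Such a choice affects only the constants.

Part (a) does not refer to how $P$ was computed. It applies to any selection rule, and to any rounding errors, as long as the stated bounds on the residuals, fill, and bandwidth are met.

\section{Examples}\label{sec:ex}
We use two kinds of mixers. The \emph{de Bruijn mixer} is indexed by the $N=Q^d$ words of length $d$ over $Q$ letters. It has the entry $1/Q$ in each position $(x_1x_2\cdots x_d,\ x_2\cdots x_dx_{d+1})$. It satisfies $G^d=F$, so it is a $(Q,d)$-mixer. The second kind is larger but has a spectral gap in the 2-norm.

\begin{lemma}\label{lem:lps}
Let $Q=101^{2f}$, where the integer $f$ exceeds an absolute constant. For each $d\ge2$ there is a $(Q,d)$-mixer with $N\le408Q^{3d}$ and $\|G-F\|_2\le1/20$.
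\end{lemma}
\begin{proof}
By the prime number theorem for arithmetic progressions, there is a prime $\ell\equiv1\pmod{404}$ with $Q^d<\ell\le2Q^d$. By quadratic reciprocity, 101 is a square modulo $\ell$. For such $\ell$, Lubotzky, Phillips, and Sarnak \cite{lps} construct a 102-regular graph on $\ell(\ell^2-1)/2$ vertices with girth at least $2\log_{101}\ell>4fd$, whose adjacency matrix has norm at most $2\sqrt{101}$ on vectors of mean zero.

Index vectors by the $N\le51\ell^3$ directed edges of this graph. Let $\mathcal N$ be the doubly stochastic matrix with entry $1/101$ in each position $((x,y),(y,z))$ with $z\ne x$. Then $\mathcal N=(102JU-J)/101$, where the permutation $J$ reverses edges and the orthogonal projector $U$ averages over edges with the same initial vertex. On its range, $U$ identifies edge vectors with vertex vectors, and $UJU$ acts as the adjacency matrix divided by 102. Expanding the square gives
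\[
\|\mathcal N^2-F\|_2\le\frac{102\cdot2\sqrt{101}+2\cdot102+1}{101^2}<\frac14 .
\]

Take $G=\mathcal N^{2f}$. It is $Q$-sparse, and $\|G-F\|_2\le4^{-f}$. Two distinct nonbacktracking walks of length $2fd$ with the same ends would create a cycle of length at most $4fd$. So every entry of $G^d$ is 0 or $Q^{-d}$. Finally, since $101^3<4^{10}$,
\[
\|G^{11d}-F\|_*\le\sqrt N\,4^{-11fd}\le21\cdot101^{3fd}\,4^{-11fd}\le21\cdot4^{-fd}\le10^{-8}.
\]
\end{proof}

In all the examples, $S$ is the $\nu\times\nu$ shift with $S_{i,i+1}=1$. It satisfies $Se_1=0$ and $SS^T=I-e_\nu e_\nu^T$. By Proposition \ref{prop:lift}(b), every example applies to the computed preconditioner whenever $0\le u_f\le\eps^C$.

\subsection{Matrices with $\kappa_2(A)\le7/3$}\label{sec:well}
For even $d$, take blocks of order one, $B_1=I+S/d$, and $B_2=0$. Thus
\begin{equation}\label{eq:ex1}
A=I+(I+S/d)\otimes G .
\end{equation}
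Here $H_j=(-B_1)^j$, $R_1=B_1^d$, and $R_2=0$. For $j\le d$, the coefficient of $S^l$ in $B_1^j$ is at most $1/l!$. Since $\sum1/l!<3$ and $\sum(l!)^{-1/2}<4$, condition (T1) holds. Moreover,
\[
Y=-(I+X)S,\qquad X=\sum_{l=2}^d\binom dl d^{-l}S^{l-1},\qquad\|X\|_\infty\le e-2<3/4 .
\]
So (T2) and (T3) hold with $\bar y=e_1$, $\bar Z=-S^T$, and $\bar\Pi=e_\nu e_\nu^T$.

For any mixer, $A$ is $(2Q+1)$-sparse, $\|A\|_*\le3$, and
\[
A^{-1}=(2I+S/d)^{-1}\otimes F+\sum_{j\ge0}(-B_1)^j\otimes(G^j-F).
\]
If $11di\le j<11d(i+1)$, the $j$th term of the series has norm at most $2e^{11(i+1)}10^{-8i}$, by \eqref{eq:mix}. The series therefore converges, and
\begin{equation}\label{eq:inv}
\|A^{-1}\|_*\le Cd .
\end{equation}

\begin{theorem}\label{thm:well}
For each $\beta$ there are an integer $q$ and a geometric sequence of tolerances $\eps\to0$ with the following property. For each of these tolerances there is an $N\le C\eps^{-6}$ such that, for every multiple $n$ of $N$, some nonnegative $q$-sparse matrix $A$ of order $n$ satisfies
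\[
\|I-\tfrac23A\|_2\le\tfrac25,\qquad\kappa_2(A)\le\tfrac73,\qquad\kappa_*(A)\le C\ln(1/\eps),
\]
and every admissible $\Pch$ is $cn\eps^6/\ln(1/\eps)$-unstable for $A$.
\end{theorem}
\begin{proof}
Fix $Q\ge C_0\beta^23^{13}$ as in Lemma \ref{lem:lps}. For even $d\ge10$, put $\eps=24Q^{-d/2}$ and use the mixer of that lemma in \eqref{eq:ex1}, with $\nu=n/N$.

The range of $I\otimes F$ and its orthogonal complement are invariant under $A$. On the first, $A-\frac32I$ acts as $\frac12I+S/d$. On the second, it acts as $-\frac12I+B_1\otimes(G-F)$. Both have 2-norm at most $3/5$. This proves the first inequality and places the singular values of $A$ in $[0.9,2.1]$. The bound on $\kappa_*$ follows from \eqref{eq:inv}. Now apply Proposition \ref{prop:lift}(b) with $K=3$.
\end{proof}

On these matrices, $j$ iterations of unpreconditioned GMRES in exact arithmetic reduce the residual at least by the factor $(2/5)^j$. The left constraint in \eqref{eq:ck} holds for sufficiently small $u_f$. The right one holds for every $u\le1$ once $\eps$ is small, because $\eps^2\kappa_\infty(A)\to0$. Nevertheless, for fixed $u$ and $\eps$, the quantity $u\kappa_\infty(A)\kappa_\infty(\At)$ that \eqref{eq:ck} is meant to control grows exponentially with $n$.

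\subsection{Dependence on the dimension}
The de Bruijn mixer gives examples of nearly the smallest possible order.

\begin{theorem}\label{thm:dim}
Fix $\beta$, let $\eps$ be sufficiently small, and put $\lambda=\ln(24/\eps)$. There is an $N\le1152\eps^{-2}$ such that, for every multiple $n$ of $N$, some $\lambda^{15}$-sparse matrix $A$ of order $n$ satisfies $\kappa_*(A)\le C\lambda$, and every admissible $\Pch$ is $cn\eps^2/\lambda^5$-unstable for $A$.
\end{theorem}
\begin{proof}
Take $d=2\lfloor\lambda/(14\ln\lambda)\rfloor$ and $Q=\lceil e^{2\lambda/d}\rceil$. For large $\lambda$,
\[
Q\ge\lambda^{14},\qquad2Q+1\le\lambda^{15},\qquad e^{2\lambda}\le Q^d\le e^{2\lambda}(1+\lambda^{-14})^d\le2e^{2\lambda}.
\]
Thus $24Q^{-d/2}\le\eps\le34Q^{-d/2}$, and $N=Q^d\le1152\eps^{-2}$. Use the de Bruijn mixer in \eqref{eq:ex1}, with $\nu=n/N$. By \eqref{eq:inv} we may take $K=C\lambda$, and then $Q\ge C_0\beta^2K^{13}$ for large $\lambda$. The result follows from Proposition \ref{prop:lift}(b), since $d\ln Q\le3\lambda$.
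\end{proof}

For $n=N$ we have $\eps\le34/\sqrt n$ and $\kappa_\infty(\At)\ge10^5$. By Theorem \ref{thm:upper}, the tolerance $\eps\le1/(4\sqrt n)$ always gives $\kappa_\infty(\At)\le3$. The two tolerances differ by a factor of only 136. For $n=\lceil\lambda^7\rceil N$, the tolerance is $O(n^{-1/2}\log^4n)$, and $\kappa_\infty(\At)$ already grows faster than any power of $n$.

\subsection{Dependence on the condition number}
In Theorem \ref{thm:well}, our bound on $\kappa_*(A)$ is proportional to the degree $d$. To match Theorem \ref{thm:upper}, we need a template whose degree is of order $\kappa\log\kappa$. We use a long chain along which the inverse decays slowly, followed by a short chain that restores its size.

For an integer $L\ge1$, put $M=4^L$ and $d=(M+1)L+1$. Define
\[
\pi_j=2^{-j/M}\quad(0\le j\le ML),\qquad\pi_j=2^{j-d+1}\quad(ML\le j\le d-1),\qquad\pi_d=1 .
\]
Then $\pi_0=\pi_{d-1}=1$ and $\max(2^{-j},2^{-L})\le\pi_j\le1$. Let $E_{ij}$, $0\le i,j\le d$, be the matrix units of order $d+1$, and put
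\[
V=I+S,\qquad\Omega=\sum_{j=1}^d\frac{\pi_j}{\pi_{j-1}}E_{j-1,j}.
\]
Using $\nu\times\nu$ blocks of order $d+1$, we take
\[
B_1=-I\otimes\Omega+V\otimes E_{d,0},\qquad B_2=-V\otimes E_{d-1,0}.
\]

\begin{lemma}\label{lem:ex2}
This pair is a template of degree $d$. With the mixer of Lemma \ref{lem:lps}, the matrix \eqref{eq:A} satisfies the norm hypotheses of Proposition \ref{prop:lift} with $K=5$, and $\kappa_*(A)\le120M$.
\end{lemma}
\begin{proof}
Both matrices are 2-sparse with bandwidth 1. Since $\Omega E_{d,0}=E_{d-1,0}$, we have $I+zB_1+z^2B_2=(I-zI\otimes\Omega)(I+zV\otimes E_{d,0})$. Hence
\begin{equation}\label{eq:fact}
(I+zB_1+z^2B_2)^{-1}=(I-zV\otimes E_{d,0})\Big(I\otimes\sum_{i\le j}\frac{\pi_j}{\pi_i}z^{j-i}E_{ij}\Big).
\end{equation}
Thus $H_0=I$ and, for $1\le j\le d$,
\[
H_j=I\otimes\sum_{i=0}^{d-j}\frac{\pi_{i+j}}{\pi_i}E_{i,i+j}-\pi_{j-1}V\otimes E_{d,j-1}.
\]
A nonzero row of $H_j$ has either one entry of magnitude at most $2^{d-j}$, or at most two entries of magnitude at most 1. Also
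\[
R_1=I\otimes E_{0,d}-V\otimes E_{d,d-1},\qquad R_2=V\otimes E_{0,0}.
\]
This proves (T1).

Split a vector $x$ into parts $x_0,\dots,x_d\in\mathbb R^\nu$ according to the index within a block. Then
\[
(Yx)_0=-Sx_0-x_d,\qquad(Yx)_i=x_i\quad(0<i<d),\qquad(Yx)_d=x_d+Vx_{d-1}.
\]
So (T2) holds with $\bar y_0=e_1$ and all other parts zero. Define $x=\bar Zv$ by
\[
x_i=v_i\quad(0<i<d),\qquad x_d=v_d-Vv_{d-1},\qquad x_0=-S^T(v_0+x_d).
\]
Then $Y\bar Z=I-\bar\Pi$, where the only nonzero part of $\bar\Pi v$ is $(\bar\Pi v)_0=e_\nu e_\nu^T(v_0+x_d)$. Both maps have bandwidth 2 and $\infty$-norm at most 4. This proves (T3).

We have $\|B_1\|_*,\|B_2\|_*\le2$, so $\|A\|_*\le5$. If $\nnz(v)\le N/500$, then $\|(I\otimes F)v\|_2\le\|v\|_2/\sqrt{500}$. Together with $\|G-F\|_2\le1/20$, this gives $\|(I\otimes G^j)^Tv\|_2\le\|v\|_2/10$ for $j=1,2$. Hence $\|A^Tv\|_2\ge\frac35\|v\|_2$.

It remains to bound $A^{-1}$. Substituting $G$ for $z$ in \eqref{eq:fact}, and using $\|G\|_*=1$, we get $\|A^{-1}\|_*\le3\|X\|_*$. Here $X$ is the upper triangular matrix with $X_{ij}=\pi_j/\pi_i$ for $i\le j$. The columns $j\le ML$ of $X$ form a matrix whose row and column sums are at most $(1-2^{-1/M})^{-1}\le2M$. The remaining columns are bounded entrywise by the rank-one matrix with entries $\pi_i^{-1}\pi_j$, $j>ML$. Its norm is at most $6M$, because
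\[
\sum_{j>ML}\pi_j\le3,\qquad\sum_{i=0}^d\pi_i^{-2}\le4^L(2M+1)\le(2M)^2 .
\]
So $\|X\|_*\le8M$ and $\kappa_*(A)\le5\cdot24M$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:sharp}
For each $\beta$ there are constants $c,C>0$ such that the following holds whenever $q,\kappa\ge C$ and $n\ge q^C$. Let $\mathcal A$ be the set of $q$-sparse matrices of order at most $n$ with $\kappa_*(A)\le\kappa$, and let
\[
\Phi=\min\{\ln n,\ \kappa\ln\kappa\ln q\}.
\]
\begin{itemize}
\item[(a)] For every $\eps\le e^{-C\Phi}$ and every $A\in\mathcal A$, every admissible $\Pch$ satisfies $\kappa_\infty(\Pch A)\le3$.
\item[(b)] For some $\eps\le e^{-c\Phi}$ and some $A\in\mathcal A$, every admissible $\Pch$ is $\sqrt n$-unstable. In particular, $\kappa_\infty(\Pch A)\ge e^{\sqrt n}$.
\end{itemize}
\end{theorem}
\begin{proof}
By Theorem \ref{thm:upper}, $\|I-\Pch A\|_\infty\le1/2$ as soon as
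\[
\ln(1/\eps)\ge\min\big\{\ln(4\sqrt n),\ 3\kappa\ln(4q)\ln(3200\sqrt\beta\,\kappa^3)\big\}.
\]
This gives (a).

For (b), let $Q$ be the largest power of $101^2$ with $3Q^2\le q$. For large $q$, Lemma \ref{lem:lps} applies, $Q\ge C_0\beta^25^{13}$, and $q\le Q^3$. Write $d_L=(4^L+1)L+1$, and let $L$ be the largest integer with
\[
120\cdot4^L\le\kappa,\qquad Q^{16d_L}\le n .
\]
The hypotheses ensure that $L\ge1$. Put $d=d_L$. Since $L$ is maximal and $d_{L+1}\le8d$, either $4^L>\kappa/480$ or $128d\ln Q>\ln n$. In both cases $d\ln Q\ge c\Phi$. Hence $\eps=24Q^{-d/2}\le Q^{-d/4}$ is as small as claimed.

Take the matrix of Lemma \ref{lem:ex2}. Each of its blocks has order
\[
(d+1)N\le408(d+1)Q^{3d}\le Q^{4d}\le n^{1/4}.
\]
With $\nu=\lfloor n/((d+1)N)\rfloor\ge n^{3/4}/2$, the matrix belongs to $\mathcal A$. Since $d\ln Q\le\ln n$, Proposition \ref{prop:lift}(b) shows that every admissible $\Pch$ is $cn^{3/4}/\ln n$-unstable. This exceeds $\sqrt n$ for large $n$.
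\end{proof}

\section{Conclusions and future work}\label{sec:con}
We have asked which tolerances guarantee that the adaptive SPAI algorithm gives a well-conditioned preconditioned matrix. In the parameter range of Theorem \ref{thm:sharp}, the required size of $\log(1/\eps)$ is $\min\{\log n,\kappa\log\kappa\log q\}$, up to a constant factor. At such tolerances, the two conditioning assumptions in the analysis of \cite{ck} become theorems. No guarantee in terms of $n$, $q$, and $\kappa_*$ alone can allow a tolerance whose logarithm is of smaller order. Computing the preconditioner more accurately does not help, since the examples also fail in exact arithmetic.

These are worst-case results. The constants in the examples are far too large for experiments, and the examples do not conflict with the good behavior reported in \cite{ck}. The lower bounds on iteration counts assume exact arithmetic in the solve phase and use a right-hand side that depends on the preconditioner.

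Several questions remain. Our matrices are nonsymmetric and their graphs expand rapidly, so the thresholds for symmetric positive definite matrices and for low-dimensional meshes may be different. Our sufficient condition on $u_f$ is independent of $n$ but stronger than the heuristic one in \eqref{eq:ck}, and we have not tried to find its best exponent. Finally, it would be of interest to extend Lemma \ref{lem:count} to other selection rules, including the variant displayed in \cite{ck}.

\begin{thebibliography}{99}
\bibitem{car} E.~Carson, \emph{Balancing inexactness in mixed precision matrix computations}, arXiv:2602.04348, 2026.
\bibitem{ck} E.~Carson and N.~Khan, \emph{Mixed precision iterative refinement with sparse approximate inverse preconditioning}, SIAM J. Sci. Comput., 45 (2023), pp.~C131--C153; arXiv:2202.10204.
\bibitem{cs} E.~Chow and Y.~Saad, \emph{Approximate inverse preconditioners via sparse-sparse iterations}, SIAM J. Sci. Comput., 19 (1998), pp.~995--1023.
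\bibitem{cdd} A.~Cohen, W.~Dahmen, and R.~DeVore, \emph{Orthogonal matching pursuit under the restricted isometry property}, Constr. Approx., 45 (2017), pp.~113--127.
\bibitem{ct} J.~M.~Combes and L.~Thomas, \emph{Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators}, Comm. Math. Phys., 34 (1973), pp.~251--270.
\bibitem{dms} S.~Demko, W.~F.~Moss, and P.~W.~Smith, \emph{Decay rates for inverses of band matrices}, Math. Comp., 43 (1984), pp.~491--499.
\bibitem{gon} L.~Gonz\'alez, \emph{Orthogonal projections of the identity: spectral analysis and applications to approximate inverse preconditioning}, SIAM Rev., 48 (2006), pp.~66--75.
\bibitem{gh} M.~J.~Grote and T.~Huckle, \emph{Parallel preconditioning with sparse approximate inverses}, SIAM J. Sci. Comput., 18 (1997), pp.~838--853.
\bibitem{hig} N.~J.~Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, Philadelphia, 2002.
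\bibitem{jz} Z.~Jia and Q.~Zhang, \emph{Robust dropping criteria for F-norm minimization based sparse approximate inverse preconditioning}, arXiv:1203.2325, 2012.
\bibitem{kc} N.~Khan and E.~Carson, \emph{Mixed precision iterative refinement with adaptive precision sparse approximate inverse preconditioning}, arXiv:2307.03914, 2023.
\bibitem{lp} E.~Lubetzky and Y.~Peres, \emph{Cutoff on all Ramanujan graphs}, Geom. Funct. Anal., 26 (2016), pp.~1190--1216.
\bibitem{lps} A.~Lubotzky, R.~Phillips, and P.~Sarnak, \emph{Ramanujan graphs}, Combinatorica, 8 (1988), pp.~261--277.
\bibitem{nat} B.~K.~Natarajan, \emph{Sparse approximate solutions to linear systems}, SIAM J. Comput., 24 (1995), pp.~227--234.
\bibitem{rt} L.~Reichel and L.~N.~Trefethen, \emph{Eigenvalues and pseudo-eigenvalues of Toeplitz matrices}, Linear Algebra Appl., 162--164 (1992), pp.~153--185.
\bibitem{wlk} K.~Wang, O.~Lawlor, and L.~V.~Kale, \emph{The nonsingularity of sparse approximate inverse preconditioning and its performance based on processor virtualization}, technical report, Parallel Programming Laboratory, University of Illinois at Urbana-Champaign, 2005.
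\bibitem{zhang} T.~Zhang, \emph{Sparse recovery with orthogonal matching pursuit under RIP}, IEEE Trans. Inform. Theory, 57 (2011), pp.~6215--6221.
\end{thebibliography}
\end{document}
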